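# Active Learning Cannot Always Improve Empirical Risk Minimization for Linear Separators

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning reduces labeling cost by letting the learner choose which examples to label. For VC classes with noiseless or uniformly noisy labels, every passive algorithm can be *activized*: on every nontrivial distribution, an active learner matches its accuracy with a vanishing fraction of its labels. Hanneke (2012) conjectured that, under arbitrary noise, every VC class has at least one empirical risk minimizer (ERM) that can be activized. We show that this fails already for linear separators. In every dimension $d\ge 6$, no ERM over halfspaces can be activized, however it breaks ties. This holds even when the marginal is known, the Bayes classifier is a halfspace, and the flip probability takes only the values $0$ and $\rho$, with $\rho$ arbitrarily small. We also show that the answer depends on the dimension. For $d\le3$, ERM over halfspaces can be activized under bounded noise, for every marginal.

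## 1 Introduction

Active learning is a standard way to train a classifier when unlabeled data are cheap and labels are expensive [7]. Linear separators are its central example. For log-concave marginals, it saves exponentially many labels, both without noise [5] and under bounded noise [18].

For arbitrary marginals there is essentially no saving in the worst case [8]. There can still be a saving on each fixed distribution as the target error tends to zero [4]. Hanneke [10] proved that, for VC classes without noise, every passive algorithm can be improved in this sense. With noise, he found a passive algorithm that cannot be improved, but it was designed for that purpose. He therefore conjectured that every VC class has an ERM that can be improved under all noise distributions [10, Conjecture 23].

In this work, we study this question for halfspaces. A negative answer has to control every minimizer in the whole class, since we can neither remove classifiers nor choose the tie-breaking rule. We first build distributions on which the sample itself forces every minimizer to recover hidden information about the Bayes classifier. We then prove that choosing the queries speeds up this recovery by at most a constant factor. Our contributions are:

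- We prove that no ERM over halfspaces in $\mathbb R^d$, $d\ge6$, can be activized, even under arbitrarily mild bounded noise (Theorem 6.4). In particular, Conjecture 23 of [10] is false.
- We prove that ERM over halfspaces in $\mathbb R^d$, $d\le3$, can be activized under bounded noise, with no assumption on the marginal (Theorem 6.6).

## 2 Related Work

Balcan, Hanneke and Vaughan [4] obtained distribution-wise improvements for noiseless VC classes with a known marginal. Hanneke [10] removed the need to know the marginal. Yang and Hanneke [17] extended this to a flip probability that is the same at every point. Our lower bound shows that their theorem does not extend to flip probabilities with two values, even for ERM over halfspaces.

The closest negative result is the example in [10, Sec. 6], from which we take the idea that noise can reveal the target. The passive algorithm there has suboptimal worst-case error and is not an ERM.

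Disagreement-based methods [3, 9] save labels under noise when the region where near-optimal classifiers disagree becomes small. Minimax analyses [11, 15] compare worst cases over families of distributions. Universal rates are known for noiseless active learning [12] and for agnostic passive learning [13, 14]. These results do not decide whether an active learner can improve on the actual learning curve of ERM on every noisy distribution.

Our proofs borrow several tools. Trees with rapidly growing degrees are used for active lower bounds in [4, 12], and trees are represented by halfplanes in [1]. Our folding constraints adapt the way a polytope with few facets can project onto a polygon with many vertices [2, 6]. The positive result uses the disagreement core and pairwise selection of [10], and the aggregation over subclasses of [4].

## 3 Problem Statement

Let $\mathcal C_d$ be the class of halfspaces $x\mapsto\mathbf 1[\langle w,x\rangle+w_0\ge0]$ on $\mathbb R^d$. A distribution $P$ with marginal $\mu$ has *bounded noise* if some $f\in\mathcal C_d$ and $\rho<1/2$ satisfy $P(Y\ne f(X)\mid X)\le\rho$. The excess error $\mathcal E(h)=P(h(X)\ne Y)-P(f(X)\neq Y)$ of any classifier then satisfies
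$$(1-2\rho)\,\mu(h\ne f)\le\mathcal E(h)\le\mu(h\ne f).\tag{1}$$

An *ERM* maps an i.i.d. labeled sample to a halfspace with the fewest errors on it. An *active learner* with budget $n$ sees an unlimited i.i.d. unlabeled pool, requests at most $n$ labels adaptively, and returns any classifier. For either kind of algorithm, $\Lambda_{\mathcal A}(\varepsilon,P)$ is the least $n$ such that the expected excess error is at most $\varepsilon$ for all budgets of at least $n$.

Following [10], $\mathcal A$ *activizes* an ERM on a family of distributions if the following holds. For every $P$ in the family, and every finite function $\Lambda\ge\Lambda_{\rm ERM}(\cdot,P)$ that grows faster than all powers of $\ln(1/\varepsilon)$, there is $c\geq1$ with
$$\Lambda_{\mathcal A}(c\varepsilon,P)=o(\Lambda(\varepsilon))\qquad(\varepsilon\to0).$$
We ask whether some ERM over $\mathcal C_d$ can be activized on the bounded-noise distributions. The conjecture asserts this for the larger family of all distributions.

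## 4 Issues in Activizing ERM for Linear Separators

This section is an informal guide to the construction.

### 4.1 Information Carried by the Noise

Suppose the target is a path in a tree, and its next node is one of $K$ children. Each child is marked by a point of mass much smaller than $1/K$. Suppose also that each child has its own piece of a curve, and that labels are flipped only on the piece of the true child. An active learner needs order $K$ queries to find the child, whether it searches the markers or the curve. A random sample of size $O(K)$ is likely to contain a flipped point on the curve, and that point identifies the child.

### 4.2 Freedom of the Minimizer

A halfspace that fits the flipped point need not label the unseen marker correctly. It may also mislabel a gap of mass about $1/K$ on the curve, which costs more than the marker. We prevent both failures with noiseless points that are heavy enough to be labeled correctly by every minimizer. These act as linear constraints on its parameters.

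Two requirements make this delicate. There can be only $o(K)$ constraints, so we fold the curve and reuse each constraint many times. Their labels must also reveal nothing about the child. We therefore make them binding only when the classifier fits a noisy *coupon* point, and arrange that every minimizer fits one.

## 5 A Hard Family of Distributions for Linear Separators

### 5.1 Instances as Affine Functions

We identify a monic quadratic $F$ with $(F(0),F(1))\in\mathbb R^2$. Each value
$$F(z)=(1-z)F(0)+zF(1)-z(1-z)$$
is affine in these coordinates. A *parameter* is a pair $\theta=(H,p)$, where $H$ is a monic quadratic and $p\in\mathbb R^4$. An *instance* is an affine function $\ell$ of $\theta\in\mathbb R^6$, and $\theta$ gives it the label $\mathbf 1[\ell(\theta)\le0]$.

All our instances will be positive at one parameter $\theta^\circ$. Represent $\ell$ by the point $x_\ell=-\nabla\ell/\ell(\theta^\circ)\in\mathbb R^6$. Then
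$$\ell(\theta)\le0\iff\langle\theta-\theta^\circ,x_\ell\rangle\ge1.$$
Thus parameters correspond exactly to the halfspaces that exclude the origin. The origin itself represents the constant instance $1$. We keep track of instances throughout. If two of them give the same point, this only removes information from the learner.

### 5.2 The Tree and Its Scales

Let $b_1=20$. At level $k\geq 1$, dropping the subscript $k$ when it is clear, put
$$B=2^{b},\qquad G=b^2,\qquad Q=B^{4G+10},\qquad K=B^8(QB^2)^G,$$
and define the next level by $B_{k+1}=K_k^4$. Note that $\ln K=\Theta(b^5)=o(B)$. Also put
$$r=\frac1{16K},\quad\Delta=\frac{B^2}K,\quad s=\frac1{KB^4},\quad\kappa=\frac1{KB},\quad R=K^3,\quad\zeta=K^{-8}.$$

Consider the rooted tree in which each node of depth $k-1$ has $K_k$ children. By induction, there are at most $B_k^{1/2}$ nodes of depth $k-1$.

Divide $[0,1]$ into $2K_k$ equal intervals, each of length $8r_k$. Give each node $u$ of depth $k\ge1$ one of them, called $I_u$. Siblings receive different intervals, and $I_u$ does not overlap the interval of any proper ancestor. This is possible because the partitions are nested and the ancestors occupy at most half of $[0,1]$. Let $z_u$ be the center of $I_u$, and let $D_u=[z_u-r_k,z_u+r_k]$.

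The *folding map* of level $k$ is $\tau(z)=\operatorname{dist}(z,2\Delta\mathbb Z)$. It is $1$-Lipschitz and maps each *block* $[i\Delta,(i+1)\Delta]$ isometrically onto $[0,\Delta]$. Let $\Gamma$ be the set of multiples of $B^4/K^2$ in $[0,\Delta)$, so that $|\Gamma|=K/B^2$. Divide $[0,\Delta)$ into $B^6$ *windows* of length $s$. Each window contains $(QB^2)^G$ points of $\Gamma$.

### 5.3 The Marginal Distribution

Each node $v$ has affine coordinates $p_v$ for $p$, defined below. We read $p_v$ as a pair $(S,T)$ of monic quadratics. A node $v$ of depth $k-1$ *owns* the following instances, which we say have level $k$.

| Name | Index | Affine function | Mass |
|---|---|---|---|
| marker | child $u$ of $v$ | $N_u-4r^2$, where $N_u=T(z_u)-4S(0)/R$ | $\kappa$ |
| coupon | $c\in\Gamma$ | $S(c)$ | $1/(KQ)$ |
| link | $c\in\Gamma$, $y\in\{0,1\}$, sign | $K^4S(c)+\zeta\pm(S(y)-(y-c)^2)$ | $B/K$ |
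| link | $c\in\Gamma$, $y\in\{0,1\}$, sign | $K^4S(c)+\zeta\pm(T(y)-H(y))$ | $B/K$ |
| fold | $g\in\Delta\mathbb Z\cap[0,1]$ | $H(g)-S(\tau(g))+2s^2+R(T(0)-H(0))$ | $B/K$ |
| lid | one | $S(0)-2R$ | $B/K$ |
| fence | endpoint $z$ of $D_v$, if $k\geq2$ | $H(z)-2r_{k-1}^2+\zeta S(0)$ | $B/K$ |

Let $e=(1,1,1,1)$, which adds $1$ to both $S$ and $T$. Every function in the table strictly increases when $p_v$ moves along $e$.

At the root, $p_v=p$. For a child $u$ of $v$, let $\psi_u\in\mathbb R^4$ be the pair $S(y)=y^2+R$, $T(z)=(z-z_u)^2+4$, and set
$$p_u=\frac{p_v-\psi_u}{\sigma_k}+\frac{N_u(p_v)}{\sigma_k^2}\,e.\tag{2}$$
The small numbers $\sigma_k>0$ are fixed in Proposition 6.1.

We add five instances of level $0$, each of mass $1/20$:
$$1,\qquad H(0)+1,\qquad H(1)+1,\qquad 2-H(0),\qquad 2-H(1).$$
A node of depth $k-1$ owns mass at most $15/B_k$, so level $k$ has mass at most $15B_k^{-1/2}$. In particular, all levels beyond $k$ together have mass at most $30K_k^{-2}$. The remaining mass, which is at least $1/2$, is spread uniformly over the *curve* instances $H(z)$, $z\in[0,1]$. This defines $\mu$.

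### 5.4 Labels and Noise

Fix $\rho\in(0,1/2)$ and an infinite path $\pi=(v_0,v_1,\dots)$ from the root. Let $f_\pi$ equal $1$ on the markers of $v_1,v_2,\dots$ and on the lids of $v_0,v_1,\dots$. Let it equal $0$ on all other instances.

The distribution $P_\pi$ has marginal $\mu$. It flips the label $f_\pi$ with probability $\rho$ on the coupons owned by nodes of $\pi$, and on the curve instances with $z\in\bigcup_{k\ge1}D_{v_k}$. All other labels are noiseless.

## 6 Theoretical Analysis

We state the results here and prove them in App. B. First, we check that $f_\pi$ is a halfspace.

Let $\mathcal H$ be the set of $H$ with $H(0),H(1)\in[-1,2]$. For a node $v$ of depth $j$, let $\mathcal H_v$ consist of those $H\in\mathcal H$ with $H\ge3r_j^2$ at both endpoints of $D_v$. At the root, let $\mathcal H_v=\mathcal H$. Define the *zone* of $v$ by $Z_v=\{p:\|p_v\|_\infty\le2R_{j+1}\}$.

**Proposition 6.1.** *The numbers $\sigma_k$ and a point $p^\circ$ can be chosen so that:*

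1. *If $u$ is a child of $v$, then $Z_u\subset Z_v$. Among the instances owned by $v$, every $\theta\in\mathcal H_v\times Z_u$ gives label $1$ exactly to the lid and to the marker of $u$.*
2. *Let $O_v$ consist of $p^\circ$ and the zones of all other nodes at the depth of $v$. Every $\theta\in\mathcal H\times O_v$ gives label $0$ to all instances owned by $v$.*

Put $H^\circ(z)=(z-\frac12)^2+1$. All instances are positive at $\theta^\circ=(H^\circ,p^\circ)$, as Sec. 5.1 requires. The nested compact sets $Z_{v_k}$ have a common point $p^\pi$, and $(H^\circ,p^\pi)$ realizes $f_\pi$. Hence $P_\pi$ has bounded noise for $\mathcal C_6$.

The next two propositions show that ERM and active learners both need order $K_k$ labels to get below error $\kappa_k$.

**Proposition 6.2.** *There is a sequence $\eta_k\to0$, depending only on $\rho$, such that for every path $\pi$, every $k$ and every $m\ge K_k$, the output $\hat h_m$ of every ERM satisfies*
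$$\mathbb E\,\mathcal E(\hat h_m)\le\big(2e^{-\rho m/(16K_k)}+\eta_k\big)\kappa_k.$$

A *random path* chooses each child uniformly and independently.

**Proposition 6.3.** *Consider an active learner that knows $\mu$ and $\rho$ and may query any instance, with repetition. If $\pi$ is a random path, its output $\hat h$ after $n\ge1$ queries satisfies $\Pr(\mathcal E(\hat h)<\kappa_k)\le3n/K_k$.*

Together they give our main result.

**Theorem 6.4.** *Let $d\ge6$ and $\rho\in(0,1/2)$. For every ERM over $\mathcal C_d$ and every active learner $\mathcal A$, almost every path $\pi$ satisfies:*

1. *$\Lambda_{\rm ERM}(\varepsilon,P_\pi)$ is finite. For small $\varepsilon$ it is at least $\exp(c_0\ln^{1/5}(1/\varepsilon))$, where $c_0>0$ is an absolute constant.*
2. *For every $c\ge1$,*
$$\limsup_{\varepsilon\to0}\frac{\Lambda_{\mathcal A}(c\varepsilon,P_\pi)}{\Lambda_{\rm ERM}(\varepsilon,P_\pi)}>0.$$

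*Consequently, no ERM over $\mathcal C_d$ can be activized on the bounded-noise distributions.*

We now turn to $d\le3$. Append a coordinate equal to $1$ to each input, and pad with zeros. Inputs then lie in $\mathbb R^4$, and halfspaces have the form $h_w(x)=\mathbf 1[\langle w,x\rangle\ge0]$. For a set $V$ of classifiers, let $\operatorname{DIS}(V)$ be the set of points at which two of its members differ. The *disagreement core* [10] of $f$ is
$$\partial f=\bigcap_{t>0}\operatorname{DIS}\{h_w:\mu(h_w\ne f)\le t\}.$$

If the core is null, ERM can be simulated with few labels. Otherwise, the next proposition removes two dimensions from the problem.

**Proposition 6.5.** *Suppose $\mu(\partial f)>0$, and let $X_1,\dots,X_4$ be independent draws from $\mu$. There are $\lambda,\lambda'\in\mathbb Q^4$ such that, with positive probability, $q=\sum_i\lambda_iX_i$ and $q'=\sum_i\lambda'_iX_i$ are linearly independent and*
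$$\inf\{\mu(h_w\ne f):w\ne0,\ w\perp q,\ w\perp q'\}=0.\tag{3}$$

An ERM has *label-blind ties* if its output is determined by the unlabeled sample and the set of minimizers. For example, it may choose the lexicographically first optimal labeling of the sample and return a fixed halfspace that realizes it.

**Theorem 6.6.** *Let $d\le3$. Every ERM over $\mathcal C_d$ with label-blind ties can be activized on the bounded-noise distributions, with $c=3$. The active learner needs no knowledge of $\mu$ or $\rho$.*

**Discussion.** Theorem 6.4 is not a minimax statement. The distribution stays fixed as $\varepsilon\to0$, and $c$ may depend on it. The result also does not rely on rare events. Bullet 2 remains true if expected error is replaced by error at fixed confidence levels in $(0,1)$, even with a higher level for ERM than for the active learner (App. B.4).

## 7 Conclusion and Limitation

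We have shown that active learning cannot always improve the asymptotic label complexity of ERM for linear separators. Under bounded noise, an improvement is always available in dimension at most three. It can be impossible for every ERM in dimension six or more.

**Limitation.** Dimensions four and five remain open. Theorem 6.6 covers bounded noise only, and its learner is not computationally efficient. The marginal in Theorem 6.4 is singular, and the failure occurs along a sequence of accuracies. The theorem therefore leaves room for savings at other accuracies and for regular marginals.

## A Preliminaries

Besides the Chernoff, Hoeffding and Vapnik–Chervonenkis inequalities, we use two published results.

**Fact A.1 (ERM under bounded noise [16]).** There is $C=C(d,\rho)$ such that, under bounded noise and for $m\ge2$, with probability at least $1-m^{-2}$ every empirical minimizer $h\in\mathcal C_d$ has $\mu(h\ne f)\le C\ln m/m$.

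The *star number* of a class is the largest $j$ for which there are points $x_1,\dots,x_j$ and members $h_0,\dots,h_j$ such that, among these points, $h_i$ differs from $h_0$ exactly at $x_i$. It bounds the VC dimension from above.

**Fact A.2 (Finite star number [15]).** Fix a class with finite star number, and let $\beta<1/2$. There is an active learner, depending on $\beta,\varepsilon,\delta$, that uses $O((1-2\beta)^{-2}\operatorname{polylog}(1/(\varepsilon\delta)))$ labels and has the following guarantee. Whenever the class contains a Bayes classifier and the flip probability is at most $\beta$, its excess error is at most $\varepsilon$ with probability at least $1-\delta$.

## B Theoretical Derivations

### B.1 Proof of Proposition 6.1

We choose $p^\circ$ first, and then $\sigma_1,\sigma_2,\dots$ in order. The root owns finitely many instances, all strictly increasing along $e$, and $\mathcal H$ is compact. So a large multiple $p^\circ$ of $e$ gives Bullet 2 for the root. Suppose Bullet 2 holds at depth $k-1$, and let $u$ be a child of a node $v$ at that depth.

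**Bullet 1.** Evaluate the instances owned by $v$ at $p_v=\psi_u$ and $H\in\mathcal H_v$.

- We have $N_{u'}=(z_{u'}-z_u)^2$. This is $0$ for $u'=u$ and at least $64r^2$ for the other children.
- The lid equals $-R$.
- Coupons are at least $R$, links are at least $K^4R-R-6$, and fences are at least $r_{k-1}^2$.
- Since $H\ge-5/4$ on $[0,1]$ and $T(0)-H(0)\ge2$, folds are at least $R-9/4$.

All signs are therefore as claimed, and they are strict.

Let $\nu$ be the gradient of $N_u$ in $p_v$. Since $N_u(\psi_u)=0$ and $\langle\nu,e\rangle>0$, the map (2) has the inverse
$$p_v-\psi_u=\sigma_k\Big(p_u-\frac{\langle\nu,p_u\rangle}{\sigma_k+\langle\nu,e\rangle}\,e\Big).$$
Hence, in the coordinates $p_v$, the zone $Z_u$ shrinks to $\psi_u$ as $\sigma_k\to0$. Also $\|\psi_u\|_\infty<2R$. By compactness, Bullet 1 holds for all small $\sigma_k$.

**Bullet 2.** The marker of $u$ has label $0$ on $O_u$. On the zones of siblings this follows from Bullet 1. The rest of $O_u$ lies in $O_v$, where the induction hypothesis applies. Thus $N_u>4r^2$ on $O_u$.

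Moreover, $O_u\subset O_v\cup Z_v$, which is a compact set independent of $\sigma_k$. An instance owned by $u$ has the form $\ell_0(H)+\langle a,p_u\rangle$, where $\ell_0$ and $a$ do not depend on $\sigma_k$ and $\langle a,e\rangle>0$. By (2), on $\mathcal H\times O_u$ it is at least
$$4r^2\langle a,e\rangle\,\sigma_k^{-2}-O(\sigma_k^{-1}).$$
This is positive for small $\sigma_k$. Each level imposes finitely many conditions, so one value of $\sigma_k$ meets them all. ∎

### B.2 Proof of Proposition 6.2

It suffices to consider large $k$. All estimates below are uniform in $\pi$ and $m$. If $m>KB^2$, Fact A.1 bounds the expected excess error by $O(\ln K/(KB^2))=o(\kappa)$. We therefore assume $K\le m\le KB^2$. Write $v=v_{k-1}$, $u=v_k$ and $f=f_\pi$.

Give a sample point the score $+1$ if its label is flipped, and $-1$ otherwise. The *gain* of a classifier is the total score of the sample points on which it differs from $f$. Empirical minimizers are exactly the halfspaces with the largest gain.

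**Step 1: A typical sample.** Consider the following events.

- (E1) Every minimizer $h$ has $\mu(h\ne f)\le C\ln m/m$.
- (E2) No sample point has level greater than $k$ or lies in $D_{v_j}$ for some $j>k$.
- (E3) No coupon of $v$ is drawn more than $G$ times.
- (E4) Every window contains a coupon of $v$ that is drawn exactly $G$ times and is flipped every time.
- (E5) For every subinterval of $D_u$, the sample points in it have total score less than $G$.
- (E6) If $D_u$ contains a flipped sample point, then no other sample point on the curve is within $2s$ of the first one.

By Fact A.1, (E1) fails with probability at most $m^{-2}$. We show that each of the others fails with probability $O(B^{-2})$.

For (E2), the failure probability is at most $31mK^{-2}$.

For (E3), let $\alpha=1/(KQ)$ be the mass of a coupon, so that $1/Q\le m\alpha\le B^2/Q$. The failure probability is at most
$$|\Gamma|(m\alpha)^{G+1}\le B^6(QB^2)^G(B^2/Q)^{G+1}=B^{-2}.$$

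For (E4), fix a window, and let $W$ count its coupons with the stated property. For large $k$ we have $G/\rho\le B$, so one coupon qualifies with probability
$$\phi=\binom mG(\rho\alpha)^G(1-\alpha)^{m-G}\ge\frac12\Big(\frac{\rho m\alpha}G\Big)^G\ge\frac12(QB)^{-G}.$$
Hence $\mathbb EW\ge B^G/2$. Two given coupons both qualify with probability
$$\binom mG\binom{m-G}G(\rho\alpha)^{2G}(1-2\alpha)^{m-2G}\le\phi^2(1-\alpha)^{-2G}.$$
Chebyshev's inequality gives $\Pr(W=0)\le2B^{-G}+O(G\alpha)\le B^{-8}$. We then sum over the $B^6$ windows.

For (E5), Markov's inequality shows that $D_u$ contains at most $B^4$ sample points, except with probability $B^{-2}$. Condition on their positions. They form at most $B^8$ runs of consecutive points. With $\chi=(1-\rho)/\rho>1$, each score $\xi$ satisfies $\mathbb E\chi^\xi=1$. So a run has total score at least $G$ with probability at most $\chi^{-G}$. Finally, $B^8\chi^{-G}=2^{8b}\chi^{-b^2}=O(B^{-2})$.

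For (E6), condition on the index and position of the first flipped point in $D_u$. Every other sample point has conditional density at most $2$ on the curve. The failure probability is at most $8sm\le8B^{-2}$.

Assume (E1)–(E6) in Steps 2–4. Let $J=1$ if $D_u$ contains a flipped sample point, and let $J=0$ otherwise.

**Step 2: Some halfspace has gain $G+J$.** Let $z^*$ be the first flipped point in $D_u$ if $J=1$, and let $z^*=z_u$ otherwise. By (E4), some coupon $c$ of $v$ has total score $G$ and satisfies $|c-\tau(z^*)|\le s$. Choose $a$ in a block containing $z^*$ with $\tau(a)=c$. Then $|a-z^*|\le s$, so $a\in I_u$.

Put $t=-(a-z^*)^2$ if $J=1$, and $t=s^2$ otherwise. In the coordinates of $v$, define a parameter by
$$H(z)=T(z)=(z-a)^2+t,\qquad S(y)=(y-c)^2.$$
We check that it agrees with $f$ on all instances of level at most $k$, except the coupon $c$.

The level-$0$ instances are positive. For $1\le j<k$, the point $a$ is at distance at least $3r_j$ from $D_{v_j}$, so $H\in\mathcal H_{v_j}$. Also $p\in Z_v$. Proposition 6.1 therefore covers every owner of depth at most $k-1$ other than $v$. For the instances owned by $v$:

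- The other coupons and the fences are positive, and the lid is negative.
- The links of $c$ equal $\zeta$. The links of $c'\ne c$ are at least $K^4(c-c')^2-1>0$.
- Each fold equals $(g-a)^2-(\tau(g)-\tau(a))^2+t+2s^2\ge s^2$.
- We have $N_u\le(r+s)^2+s^2<4r^2$. For a sibling $u'$, we have $N_{u'}\ge(7r-s)^2-s^2-4/R>4r^2$.

If $J=0$, no curve instance has label $1$. If $J=1$, the interval $\{H\le0\}$ contains $z^*$ and, by (E6), no other sample point. By (E2), the gain is $G+J$.

**Step 3: Every minimizer fits exactly one coupon of $v$.** Take any minimizer. Since $C\ln m/m<B/K$, (E1) shows that it agrees with $f$ on every instance of mass at least $B/K$. These include all instances of level below $k$, and all links, folds, lids and fences of level $k$. In particular, the minimizer excludes the origin, so it is a parameter $(H,p)$. The other level-$0$ instances give $H\in\mathcal H$.

Let $1\le j<k$. At both endpoints of $D_{v_j}$, the lid and fences of $v_j$ give
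$$H>2r_j^2-2R_{j+1}\zeta_{j+1}\ge r_j^2.$$
On $D_{v_j}$, a monic quadratic lies at most $r_j^2$ below its chord. Hence $H>0$ throughout $D_{v_j}$.

Together with (E2), this shows that every flipped point fitted by the minimizer is a coupon of $v$ or lies in $D_u$. Since $\{H\le0\}$ is an interval, (E5) shows that the curve contributes less than $G$ to the gain. By Step 2, the minimizer must give label $1$ to some coupon $c$ of $v$.

Write $p_v=(S,T)$, so that $S(c)\le0$. The difference of two monic quadratics is affine. The links of $c$ therefore give
$$|S(y)-(y-c)^2|<\zeta,\qquad|T(y)-H(y)|<\zeta\qquad(0\le y\le1).\tag{4}$$
The squared spacing of $\Gamma$ exceeds $\zeta$, so $c$ is the only coupon of $v$ with label $1$. Moreover, (4) gives $p\in Z_v$. By Bullet 2 of Proposition 6.1, all level-$k$ instances with another owner are labeled correctly.

**Step 4: The error of a minimizer.** The function $H-S\circ\tau$ is affine on each block, so the fold inequalities extend from the endpoints to the whole block. With (4), this yields
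$$H(z)>S(\tau(z))-2s^2-R\zeta\ge-4s^2\qquad(0\le z\le1).\tag{5}$$
We also use the identity
$$H(z)+H(z')=2H\Big(\frac{z+z'}2\Big)+\frac{(z-z')^2}2.\tag{6}$$
By (5) and (6), any two points of $[0,1]$ at which $H\le\gamma$ satisfy $(z-z')^2\le4\gamma+16s^2$. Taking $\gamma=0$, the mislabeled part of the curve has length at most $4s$.

By (4), every child $u'$ of $v$ satisfies
$$|N_{u'}-H(z_{u'})|\le\zeta+8/R\le r^2.$$
So a marker with label $1$ has $H(z_{u'})\le5r^2$. Distinct centers are at least $8r$ apart, and $20r^2+16s^2<64r^2$. Hence at most one marker owned by $v$ has label $1$, and at most two are mislabeled.

Now suppose $J=1$. The gain is at least $G+1$, and by (E3) the coupon contributes at most $G$. Thus $H(z_0)\le0$ for some $z_0\in D_u$. Apply (6) to $z_u$ and $2z_0-z_u\in I_u$, and use (5). This gives
$$H(z_u)\le2r^2+4s^2\le3r^2.$$
So the marker of $u$ has label $1$, and no marker owned by $v$ is mislabeled.

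Adding the markers, the coupon, the curve and the levels beyond $k$, we obtain
$$\mu(\hat h_m\ne f)\le2\kappa(1-J)+\frac1{KQ}+4s+\frac{30}{K^2}=2\kappa(1-J)+o(\kappa).$$

**Step 5: Taking expectations.** The set $D_u$ has mass at least $1/(16K)$, so $\Pr(J=0)\le e^{-\rho m/(16K)}$. Samples that satisfy (E1) but violate one of (E2)–(E6) contribute $O(B^{-2}\ln K/K)=o(\kappa)$. Samples that violate (E1) contribute at most $m^{-2}=o(\kappa)$. The claim follows from (1). ∎

### B.3 Proof of Proposition 6.3

Condition on $v_{k-1}=v$. Define a reference oracle as in Sec. 5.4, using only the finite path $(v_0,\dots,v_{k-1})$. Its label law differs from that of $P_\pi$ only at:

- the marker of $v_k$;
- instances owned by $v_k$ or its descendants;
- curve instances in $\bigcup_{j\ge k}D_{v_j}$.

Call these instances *exceptional*. A fixed instance off the curve can be exceptional for at most one choice of $v_k$. A fixed $z$ belongs to $D_{v_j}$ with probability at most $1/K_j$, because siblings have disjoint sets $D_u$. Hence each fixed instance is exceptional with probability at most $2/K_k$.

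Run the learner with both oracles, using the same internal randomness and the same noise variables. The reference run is independent of $(v_k,v_{k+1},\dots)$. It therefore queries an exceptional instance with probability at most $2n/K_k$. If it does not, the two runs coincide.

Markers are noiseless, so excess error below $\kappa_k$ requires correct labels on all markers owned by $v$. The reference output achieves this for at most one choice of $v_k$. The required probability is thus at most $(2n+1)/K_k\le3n/K_k$. ∎

### B.4 Proof of Theorem 6.4

Place the construction in a coordinate subspace of $\mathbb R^d$. The restriction of $\mathcal C_d$ to this subspace is $\mathcal C_6$, so both propositions apply. Proposition 6.3 covers pool-based and passive learners, since a learner that knows $\mu$ can simulate them.

For a given learner, let $\varphi_k(n,\pi)$ be the conditional probability, given $\pi$, of excess error below $\kappa_k$ at budget $n$. Markov's inequality gives
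$$\Pr\nolimits_\pi\big(\varphi_k(n,\pi)\ge1/2\big)\le6n/K_k.\tag{7}$$
If $\varphi_k(n,\pi)<1/2$, the expected excess error exceeds $\kappa_k/2$. The label complexity at accuracy $\kappa_k/2$ then exceeds $n$.

**Bullet 1.** Finiteness follows from Fact A.1. Apply (7) to the ERM with $n=\lfloor\sqrt{K_k}\rfloor$. By the Borel–Cantelli lemma, almost surely
$$\Lambda_{\rm ERM}(\kappa_k/2,P_\pi)\ge\sqrt{K_k}\quad\text{for all large }k.$$
If $\kappa_{k+1}/2<\varepsilon\le\kappa_k/2$, then $\ln(1/\varepsilon)=O(b_{k+1}^5)=O(\ln^5K_k)$. The bound follows because label complexity is monotone in $\varepsilon$.

**Bullet 2.** Apply (7) to $\mathcal A$ with $n=\lfloor\delta K_k\rfloor$. By Fatou's lemma, the probability that $\varphi_k\ge1/2$ for all large $k$ is at most $6\delta$. Letting $\delta\to0$, we see that almost every $\pi$ has some $\delta>0$ with
$$\Lambda_{\mathcal A}(\kappa_k/2,P_\pi)\ge\delta K_k\quad\text{for infinitely many }k.$$

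Given $c\ge1$, choose an integer $L$ with $2e^{-\rho L/16}\le1/(4c)$, and put $\varepsilon_k=\kappa_k/(2c)$. Proposition 6.2 gives $\Lambda_{\rm ERM}(\varepsilon_k,P_\pi)\le LK_k$ for all large $k$. The limit superior is therefore at least $\delta/L$. ∎

For the fixed-confidence version, apply Markov's inequality to Proposition 6.2 and enlarge $L$. In (7), replace $1/2$ by the confidence level of the active learner. Only the constants change.

### B.5 Proof of Proposition 6.5

The core is an analytic set, so it is measurable for the completion of $\mu$. Let $U$ be a linear subspace of least dimension with $\mu(\partial f\cap U)>0$. The restriction of $\mu$ to $\partial f\cap U$ vanishes on proper subspaces of $U$. In particular, $\dim U$ independent draws from $\mu$ form a basis of $U$ with positive probability.

Let $\Pi$ be the orthogonal projection onto $U$. Call a sequence $(w_n)$ *approximating* if $\mu(h_{w_n}\ne f)\to0$. Let $\mathcal K$ be the set of all limits of $\Pi w_n$ along approximating sequences. Wherever several halfspaces agree, any convex combination of their weight vectors gives the same label. Hence $\mathcal K$ is a convex cone, and a diagonal argument shows that it is closed.

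Passing to almost everywhere convergent subsequences, and using a countable dense subset of $\mathcal K$, we obtain, for almost every $x\in U$,
$$(2f(x)-1)\langle a,x\rangle\ge0\quad\text{for all }a\in\mathcal K.\tag{8}$$
Thus $\mathcal K$ contains no line. Otherwise, almost all of the mass in $U$ would lie in a proper subspace.

For $x\in\partial f\cap U$, choose an approximating sequence with $h_{w_n}(x)\ne f(x)$ for all $n$. If $\Pi w_n=0$ infinitely often, then $f=1$ almost everywhere on $U$, while $f(x)=0$. Such points $x$ form a null set. For the other points, rescale so that $\|\Pi w_n\|=1$ and pass to a limit. By (8), almost every $x\in\partial f\cap U$ is then orthogonal to some nonzero $a\in\mathcal K$.

Suppose $\mathcal K$ spans at most two dimensions. Being closed and containing no line, it is generated by at most two nonzero vectors. By (8), almost every $x\in\partial f\cap U$ is orthogonal to one of these generators. This contradicts the choice of $U$. Therefore $\mathcal K$ contains linearly independent vectors $a_1,a_2,a_3$.

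Let $\Omega$ be the set of $(q,q')\in U^2$ for which the triangle with vertices $(\langle a_i,q\rangle,\langle a_i,q'\rangle)$ contains the origin in its interior. This set is open and nonempty, and its pairs are linearly independent.

Fix $(q,q')\in\Omega$, and take approximating sequences with $\Pi w_n^i\to a_i$. For large $n$, some convex combination $w_n$ of $w_n^1,w_n^2,w_n^3$ is orthogonal to both $q$ and $q'$. It is nonzero because the three projections are linearly independent. Also
$$\mu(h_{w_n}\ne f)\le\sum_{i=1}^3\mu(h_{w_n^i}\ne f)\to0.$$
This proves (3) on $\Omega$.

Finally, the rational combinations of any basis of $U$ contain a pair in $\Omega$. There are countably many choices of coefficients, so one fixed choice succeeds with positive probability. ∎

### B.6 Proof of Theorem 6.6

The learner builds several candidates and selects one. Every stage uses fresh pool points. We call a quantity *negligible* if it is $O(\exp(-n^\gamma))$ for some $\gamma>0$, with constants that may depend on $P$. Let $e_m$ be the expected excess error of the given ERM on $m$ examples. It suffices to consider large budgets $n$.

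**Step 1: Simulating ERM.** Label $\lfloor n/4\rfloor$ points. Let $V$ be the set of halfspaces whose empirical error is within $2n^{-1/4}$ of the minimum. By the VC inequality, except with negligible probability,
$$\{h\in\mathcal C_d:\mathcal E(h)\le n^{-1/4}\}\subset V\subset\{h\in\mathcal C_d:\mathcal E(h)\le3n^{-1/4}\}.$$
Let $\delta_n$ be the mass of the disagreement region of the set on the right.

Let $\hat\delta$ be $n^{-1/4}$ plus the fraction of $n$ unlabeled points that fall in $\operatorname{DIS}(V)$. Except with negligible probability,
$$\mu(\operatorname{DIS}(V))\le\hat\delta\le\delta_n+2n^{-1/4}.$$

Draw $m=\lfloor n/(8\hat\delta)\rfloor$ points and query those in $\operatorname{DIS}(V)$, stopping after $\lfloor n/4\rfloor$ queries. The Chernoff bound shows that this limit is reached with negligible probability. Since $m\ge n/17$, all minimizers of the fully labeled sample lie in $V$, again except with negligible probability.

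The members of $V$ agree on the unqueried points. On these events, minimizing over $V$ on the queried points therefore gives exactly the set of minimizers of the full sample. Applying the label-blind rule gives a candidate $h_0$ equal to the output of the ERM. If the procedure fails to produce a classifier, choose $h_0$ arbitrarily. The size $m$ is independent of the new sample, so
$$\mathbb E\,\mathcal E(h_0)\le\sup_{m\ge M(n)}e_m+\text{negligible},\qquad M(n)=\Big\lfloor\frac n{8(\delta_n+2n^{-1/4})}\Big\rfloor.$$
If $\mu(\partial f)=0$, then $\delta_n\to0$ by (1), and hence $M(n)/n\to\infty$.

**Step 2: Learning in two dimensions.** Let $\mathcal P$ consist of the classifiers $h_w$ on $\mathbb R^2$ with $\|w\|=1$, together with their pointwise limits.

This class has star number at most $3$. Limits add no labelings of finite sets, so consider unit vectors $w_0,\dots,w_j$ forming a star. The vectors that agree with $w_0$ at $x_i$ form a half-circle. After removing $-w_0$ from the circle, these half-circles become intervals containing $w_0$. Each $w_i\ne -w_0$ lies in all of the intervals except the $i$-th. At most one such $w_i$ lies on each side of $w_0$, and at most one further index has $w_i=-w_0$.

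Fix an enumeration of $\mathbb Q^4\times\mathbb Q^4$, and let $L=\lfloor n^{1/20}\rfloor$. Draw $L$ quadruples from the pool. For each quadruple and each of the first $L$ coefficient pairs, form $q,q'$ as in Proposition 6.5. If they are independent, project the inputs onto $\{q,q'\}^\perp$. Run the learner of Fact A.2 for $\mathcal P$ on the projected data, with $\beta=1/2-1/\ln n$ and budget $\lfloor\sqrt n\rfloor$. This budget permits $\varepsilon=\delta=\exp(-n^{\gamma})$ for an absolute constant $\gamma>0$. We obtain at most $n^{1/10}$ further candidates.

Suppose $\mu(\partial f)>0$. By Proposition 6.5, one of the pairs satisfies (3), except with negligible probability. Take unit vectors approaching the infimum in (3), and a subsequence whose angles converge monotonically. The corresponding classifiers converge pointwise to a member of $\mathcal P$, which agrees with $f$ almost everywhere. The projected distribution therefore satisfies the assumptions of Fact A.2. So in this case the best candidate has negligible expected excess error.

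**Step 3: Selecting a candidate.** Go through the candidates while keeping a current winner. To compare it with the next candidate, inspect $2^n$ unlabeled points. If the two classifiers disagree on fewer than $\lfloor\sqrt n\rfloor$ of them, keep the current winner. Otherwise, label the first $\lfloor\sqrt n\rfloor$ points of disagreement and keep the classifier with fewer errors. The total number of labels in Steps 1–3 is at most $n/2+2n^{3/5}\le n$.

By the Hoeffding and Chernoff bounds, except with negligible probability, every comparison with winner $g$ and loser $g'$ satisfies
$$\mathcal E(g)-\mathcal E(g')\le n^{-1/5}\mu(g\ne g')+2^{-n/2}.$$
By (1), $\mu(g\ne g')\le(\mathcal E(g)+\mathcal E(g'))/(1-2\rho)$. Each comparison thus loses at most a factor $1+O(n^{-1/5})$ and an additive term $O(2^{-n/2})$. There are at most $n^{1/10}$ comparisons. Hence the final winner has at most twice the excess error of the best candidate, plus a negligible term.

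**Step 4: Label complexity.** If $\mu(\partial f)>0$, the expected excess error of the output is negligible. If $\mu(\partial f)=0$, it is at most $2\sup_{m\ge M(n)}e_m$ plus a negligible term, where $M(n)/n\to\infty$.

Let $\Lambda$ be as in Sec. 3, and fix $\delta>0$. For small $\varepsilon$ and all $n\ge\delta\Lambda(\varepsilon)$, the negligible term is at most $\varepsilon$, because $\Lambda$ grows faster than every power of $\ln(1/\varepsilon)$. When the core is null, we also have $M(n)\ge\Lambda(\varepsilon)$, so the supremum is at most $\varepsilon$. In both cases,
$$\Lambda_{\mathcal A}(3\varepsilon,P)\le\lceil\delta\Lambda(\varepsilon)\rceil.$$
Since $\delta$ was arbitrary, $\Lambda_{\mathcal A}(3\varepsilon,P)=o(\Lambda(\varepsilon))$. ∎
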